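\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[scale=.8]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\renewcommand{\epsilon}{\varepsilon}

\title{A short proof of the Hu--Yuan--Zhao theorems on the ratio of Laplace transforms of powers of a function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Yuan and Zhao gave conditions, on the values of the functions and the parity of the exponents, under which two right analytic functions of exponential order, neither identically zero near the origin, coincide once they have the same ratio of Laplace transforms of two powers. We give a short, self-contained proof of their two theorems. Its main step is that an integral cannot vanish if its integrand has a fixed sign. An appendix shows that, for right continuous functions, the theorems need right analyticity only at the origin.
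\end{abstract}

\noindent\textit{Key words:} Identification problem, Laplace transform, Convolution, Right analytic function

\section{Introduction}

A measurable function $p:[0,\infty)\to\R$ is of exponential order if $|p(t)|\le Ce^{ct}$ for some constants $C,c$ and all $t\ge0$. Its Laplace transform $\widehat p(\lambda)=\int_0^\infty e^{-\lambda t}p(t)\,dt$ then determines it almost everywhere. For distinct positive integers $n,m$, put
\[
H_{n,m}(p,\lambda):=\frac{\widehat{p^n}(\lambda)}{\widehat{p^m}(\lambda)}.
\]
The identification problem is to decide when
\begin{equation}\label{eq:H}
H_{n,m}(p,\lambda)=H_{n,m}(q,\lambda)\quad\text{for all large }\lambda
\end{equation}
forces $p=q$ everywhere. Write $(g*h)(t)=\int_0^tg(t-s)h(s)\,ds$. As observed in \cite{KY}, \eqref{eq:H} gives
\begin{equation}\label{eq:conv}
p^n*q^m=p^m*q^n\quad\text{on }[0,\infty).
\end{equation}
Indeed, both sides are continuous and of exponential order, and their Laplace transforms agree for large $\lambda$, so they are equal by the uniqueness theorem for the Laplace transform \cite[Chapter II]{Widder}. Apart from elementary calculus, this is the only result we quote in proving the main theorems.

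The problem comes from auction theory, where $p$ is a distribution function and the ratio is computed from the laws of the two highest bids; see \cite[Section 3]{KY}, and \cite{CLX} for the related problem in which a joint law is observed. Konstantopoulos and Yuan \cite[Theorem 2]{KY} proved identification among non-negative, non-decreasing, right analytic functions of exponential order that are positive on $(0,\infty)$. Hu, Yuan and Zhao \cite{HYZ} replaced monotonicity by the conditions recalled in Section~\ref{sec:main}, and showed by examples that identification fails in general.

The proof in \cite{HYZ}, the only one we know, has two parts. Agreement of $p$ and $q$ near $0$ is taken from \cite[Lemmas 1 and 2]{KY}, where it is obtained by induction on the Taylor coefficients. The functions are then cut at the first point $T$ where they differ. The Laplace transforms of the powers of the three pieces are expanded to arbitrary order at infinity, and the coefficients are analysed in four cases, according to whether $p(0)=0$ and whether $p(T)=q(T)$.

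Our aim is a simpler proof. We keep the division into the origin and the point $T$, which goes back to \cite{KY}, and in both places we use \eqref{eq:conv} in the form
\begin{equation}\label{eq:key}
p^m*(p^n-q^n)=p^n*(p^m-q^m).
\end{equation}
This is the convolution counterpart of the ratio identity in \cite[Lemma 3.3]{HYZ}. At the origin, it reduces the induction to one comparison of leading terms. Just after $T$, it says that the integral of a product of three factors is zero. Two of the factors have a fixed sign, so the third must vanish in the limit. This covers all four cases at once, with no expansion of Laplace transforms. A sign argument just after $T$ already appears in \cite[Lemma 3]{KY}, where it is credited to the approach of \cite{LX}. That argument depends on monotonicity, which the factorisation used here makes unnecessary.

The following assumptions, taken from \cite{HYZ}, are in force throughout.

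\medskip
\noindent\textbf{Assumption 1}: \textit{Neither $p$ nor $q$ vanishes identically on an interval $(0,\epsilon)$, $\epsilon>0$.}

\smallskip
\noindent\textbf{Assumption 2}: \textit{$n>m\ge1$.}
\medskip

The first excludes translations, which leave the ratio unchanged, and the second only names the larger exponent. The further assumption in \cite{HYZ} that $n,m$ are co-prime will not be needed.

A function $g$ is \emph{right analytic at} $T$ if $g(T+s)$ is the sum of a power series in $s$ on some interval $[0,\delta)$. It is \emph{right analytic} if this holds for every $T\ge0$, and it is then right continuous. We write $g\sim h$ if $g(t)/h(t)\to1$ as $t\downarrow0$. ``Near $0$'' means on some interval $[0,\delta)$.

\section{Main results}\label{sec:main}

The two theorems below are Theorems 2.1 and 2.2 of \cite{HYZ}. The case $p(0)\neq0$ is normalised to $p(0)=1$ by dividing both functions by $p(0)$. Let $x_0:=(m/n)^{1/(n-m)}\in(0,1)$.

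\begin{theorem}\label{thm:one}
Let $p,q:[0,\infty)\to\R$ be right analytic and of exponential order, and satisfy \eqref{eq:H}. If $p(0)=1$, then each of the following conditions implies $p=q$:
\begin{enumerate}
\item[(1)] $p>x_0$ and $q\ge x_0$ on $(0,\infty)$;
\item[(2)] $p\ge1$ and $q>0$ on $(0,\infty)$;
\item[(3)] $n$ is odd, $m$ is even, and $p>1$ on $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:two}
Let $p,q:[0,\infty)\to\R$ be right analytic and of exponential order, and satisfy \eqref{eq:H}. If $p(0)=0$, then each of the following conditions implies $p=q$:
\begin{enumerate}
\item[(1)] $n$ is odd, $m$ is even, and $p$ has no zero in $(0,\infty)$;
\item[(2)] $n$ and $m$ are odd, $p$ has no zero in $(0,\infty)$, and $\inf\{t:p(t)q(t)>0\}=0$;
\item[(3)] $n$ is even and $pq>0$ on $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The conditions serve to exclude two ways in which $q$ can leave $p$, both described in terms of the polynomial
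\begin{equation}\label{eq:f}
f(x):=x^n-p(0)^{n-m}x^m.
\end{equation}
Either $p$ and $q$ separate by a jump, to two points where $f$ takes the same value, or they separate at a critical point of $f$ (Lemma~\ref{lem:T}). Examples in \cite{HYZ} with $n=2$, $m=1$ show that both occur: $p(t)=t$, $q(t)=t-2\cdot\mathbf 1_{[1,\infty)}(t)$ for the first, and $p(t)=e^{-t}$, $q(t)=\max(e^{-t},1/2)$ for the second.
\end{remark}

Section~\ref{sec:proofs} contains the complete proofs of both theorems. The appendix, on which they do not depend, weakens the analyticity assumption.

\section{Proofs of Theorems \ref{thm:one} and \ref{thm:two}}\label{sec:proofs}

In this section $p,q$ are right analytic and satisfy \eqref{eq:conv}, hence also \eqref{eq:key}. If $g$ is right analytic at $T$ and is not identically zero on any interval $[T,T+\delta)$, then $g(T+s)\sim cs^j$ for some $c\ne0$ and some integer $j\ge0$. In particular, $g(T+s)$ has a fixed non-zero sign for small $s>0$.

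\subsection{Agreement near the origin}

For $\alpha\beta\neq0$ and integers $i,j\ge0$, the substitution $s=tx$ and the beta integral give
\begin{equation}\label{eq:beta}
g\sim\alpha t^i,\quad h\sim\beta t^j\quad\Longrightarrow\quad
g*h\sim\alpha\beta\,\frac{i!\,j!}{(i+j+1)!}\,t^{i+j+1}.
\end{equation}
The next lemma is due to Konstantopoulos and Yuan. The first paragraph of its proof is the argument of \cite[Lemma 1]{KY}. The second replaces the induction in \cite[Lemma 2]{KY} and ends with the same inequality between factorials.

\begin{lemma}\label{lem:0}
There is $\sigma\in\{1,-1\}$ with $\sigma^{n-m}=1$ such that $q=\sigma p$ near $0$.
\end{lemma}

\begin{proof}
By Assumption 1, $p\sim at^k$ and $q\sim bt^l$ with $ab\ne0$. Apply \eqref{eq:beta} to both sides of \eqref{eq:conv}. The exponents give $kn+lm=km+ln$, so $k=l$. The coefficients then give $a^nb^m=a^mb^n$, so $\sigma:=b/a$ satisfies $\sigma^{n-m}=1$. Replacing $q$ by $q/\sigma$ preserves \eqref{eq:conv}, so we may assume $b=a$.

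If $p-q$ is not identically zero near $0$, then $p-q\sim ct^{k+j}$ with $c\neq0$ and $j\ge1$. Hence $p^r-q^r\sim rca^{r-1}t^{kr+j}$ for every integer $r\ge1$. Applying \eqref{eq:beta} to both sides of \eqref{eq:key} and cancelling common factors, we get
\[
n\,\frac{(kn+j)!}{(kn)!}=m\,\frac{(km+j)!}{(km)!}.
\]
This is impossible, because $r(kr+1)\cdots(kr+j)$ is strictly increasing in $r\ge1$.
\end{proof}

\subsection{The first point of disagreement}

The next lemma contains the equations derived case by case in \cite[Lemmas 3.4 and 3.5]{HYZ}. Recall $f$ from \eqref{eq:f}.

\begin{lemma}\label{lem:T}
Suppose $p\ne q$, and let $T=\inf\{t:p(t)\ne q(t)\}$, $u=p(T)$, $v=q(T)$. Then $f(u)=f(v)$. If $u=v$, then also $f'(u)=0$.
\end{lemma}

\begin{proof}
Consider the polynomial
\[
D(x,y,z):=\frac{x^n-y^n}{x-y}-z^{n-m}\,\frac{x^m-y^m}{x-y}.
\]
The number $D(u,v,p(0))$ equals $(f(u)-f(v))/(u-v)$ if $u\neq v$, and $f'(u)$ if $u=v$. So we must show that it is zero. Since $p=q$ on $[0,T)$, equation \eqref{eq:key} at the point $T+\epsilon$ reads
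\[
\int_0^\epsilon p(\epsilon-s)^m\cdot(p-q)(T+s)\cdot D\big(p(T+s),q(T+s),p(\epsilon-s)\big)\,ds=0.
\]
For small $\epsilon>0$, the first two factors each have a fixed non-zero sign on $0<s<\epsilon$, by right analyticity, Assumption 1 and the definition of $T$. If $D(u,v,p(0))\neq0$, the same holds for the third factor, by right continuity. The integral is then non-zero, a contradiction.
\end{proof}

\subsection{Proofs of the theorems}

Under each of the six conditions, either $n-m$ is odd or $pq>0$ at points arbitrarily close to $0$. Hence $\sigma=1$ in Lemma~\ref{lem:0}. Suppose that $p\ne q$, and let $T,u,v$ be as in Lemma~\ref{lem:T}. Then $T>0$, so the conditions on $(0,\infty)$ apply at $T$.

\begin{proof}[Proof of Theorem \ref{thm:one}]
Here $f(x)=x^m(x^{n-m}-1)$, and $f'>0$ on $(x_0,\infty)$. In all three cases $u>x_0$, and we claim that $v\ge x_0$. Under (1) this is assumed. Under (2), $f(v)=f(u)\ge0$ and $v>0$, so $v\ge1$. Under (3), $f(v)=f(u)>0$ with $m$ even and $n-m$ odd, so $v>1$. As $f$ is injective on $[x_0,\infty)$, we get $u=v$. Lemma~\ref{lem:T} now gives $f'(u)=0$, contradicting $u>x_0$.
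\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Here $f(x)=x^n$, so $u^n=v^n$. In all three cases $u\ne0$, and either $n$ is odd or $uv>0$. Thus $u=v$. Lemma~\ref{lem:T} now gives $nu^{n-1}=0$, contradicting $u\neq0$.
\end{proof}

\section{Appendix: analyticity at the origin is enough}

Away from the origin, we used analyticity only to fix the sign of $p-q$ just after $T$. The classical device of differentiating a Volterra equation of the first kind removes this use.

\begin{proposition}
Theorems \ref{thm:one} and \ref{thm:two} remain true if ``right analytic'' is replaced by ``right continuous on $[0,\infty)$ and right analytic at $0$''.
\end{proposition}

\begin{proof}
Only Lemma~\ref{lem:T} needs a new proof. Put $\Delta_r(s)=(p^r-q^r)(T+s)$, so that \eqref{eq:key} gives
\[
p^m*\Delta_n=p^n*\Delta_m.
\]
Choose $\delta>0$ such that $p$ is smooth on $[0,\delta]$. Let $p\sim at^k$, $N=km$ and $A=a^mN!\neq0$. The derivatives of $p^m$ and $p^n$ of order less than $N$ vanish at $0$. Those of order $N$ equal $A$ and $Ap(0)^{n-m}$ respectively, whether $k=0$ or $k\ge1$.

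If $g$ is smooth and $h$ is bounded and right continuous on $[0,\delta]$, then $g*h$ has right derivative $g(0)h+g'*h$ on $[0,\delta)$. Taking $N+1$ right derivatives therefore yields
\[
A\big(\Delta_n-p(0)^{n-m}\Delta_m\big)=(p^n)^{(N+1)}*\Delta_m-(p^m)^{(N+1)}*\Delta_n\quad\text{on }[0,\delta).
\]
At the point $s$, the left side equals $A\,\Delta_1(s)\,D\big(p(T+s),q(T+s),p(0)\big)$. The right side is at most a constant times $\int_0^s|\Delta_1|$ in absolute value, since $p,q$ are locally bounded. If $D(u,v,p(0))\ne0$, right continuity gives a constant $K$ with $|\Delta_1(s)|\le K\int_0^s|\Delta_1|$ for all small $s\ge0$. By Gronwall's inequality $\Delta_1=0$ near $0$, contrary to the definition of $T$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{CLX}
J.~Cho, Y.~Luo, and R.~Xiao.
Deconvolution from two order statistics.
\emph{Quantitative Economics}, 15(4):1065--1106, 2024.

\bibitem{HYZ}
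D.~Hu, L.~Yuan, and M.~Zhao.
Revisiting the identification problem of a function by the ratio of Laplace transforms of powers of the function.
arXiv:2312.13805, 2023.

\bibitem{KY}
T.~Konstantopoulos and L.~Yuan.
Does the ratio of Laplace transforms of powers of a function identify the function?
\emph{Journal of Mathematical Analysis and Applications}, 494(1):124568, 2021.
Statement numbers refer to arXiv:1909.01884.

\bibitem{LX}
Y.~Luo and R.~Xiao.
Identification of auction models using order statistics.
Working Paper 630, Department of Economics, University of Toronto, 2019.

\bibitem{Widder}
D.~V. Widder.
\emph{The Laplace Transform}.
Princeton University Press, 1941.

\end{thebibliography}

\end{document}
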